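\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Risk}{\mathsf{Risk}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\vec#1{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Minimax analysis of the eigenvalues of the Gaussian kernel matrix\\ under partial Gaussian noise in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under moderate high dimensional noise, the eigenvectors of the Gaussian kernel matrix are known to be consistent while its eigenvalues are biased.
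We show that for stronger noise the situation is reversed: the eigenvalues can still be estimated after the eigenvectors are lost.
We consider $n$ arbitrary signals in a ball of finite or infinite radius, of which at least half are observed with Gaussian noise of known covariance.
When the Frobenius norm of the covariance is at least the scaling parameter of the kernel, we determine, up to absolute constant factors, the logarithm of the sample size needed to estimate the eigenvalues of the clean matrix, divided by $n$, to any small accuracy.
This yields a necessary and sufficient condition for uniform consistency, and the same condition governs recovery of the whole matrix up to a permutation of the samples.
For isotropic noise in dimension $d$, with fixed variance, kernel and accuracy and unrestricted signals, the sample size is $\exp(\Theta(d^{1/3}))$.
For bounded signals and noise whose covariance has vanishing spectral norm and polynomially growing Frobenius norm, we find the exact limit of the minimax risk between consecutive critical exponents.
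Finally, strong consistency is retained for isotropic noise of unknown level, given an upper bound satisfying the same condition, if $d/\log n\to\infty$ and a positive proportion of the pairs of noisy samples have signals within any fixed distance.
\end{abstract}

\noindent
{\em Keywords}: Eigenvalue problems, Gaussian kernel, deconvolution, minimax risk, consistent estimation

\noindent
{\em MSC}: 62C20, 62H12, 65F15, 15A18, 41A10

\section{Introduction}
Kernel principal component analysis and spectral clustering both rest on the eigenvalue problem of a kernel matrix, most often the Gaussian one.
This paper asks how much noise the data may contain before the spectrum of that matrix can no longer be recovered by any method.

For $\vec{s}_{1},\ldots,\vec{s}_{n}\in\R^{d}$ and a scaling parameter $c_d>0$, the matrix in question is
\begin{align}\label{eq:gram}
[K]_{ij}=[K(\vec{s}_{1},\ldots,\vec{s}_{n})]_{ij}=\exp\left(-\frac{\|\vec{s}_i-\vec{s}_j\|^2}{c_d}\right)\qquad(i,j=1,\ldots,n).
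\end{align}
We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the 2-norm, the Frobenius norm and the maximum norm of a vector, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.
The transpose $\top$ never includes complex conjugation.
The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_p$ depends only on $p$.

Suppose that the $\vec{s}_i$ are observed with additive noise of covariance $\Sigma$, and put
\begin{align*}
\omega=\|\Sigma\|/c_d,\qquad \nu=\|\Sigma\|_{\rm F}/c_d .
\end{align*}
El Karoui~\cite{Karoui2010} showed that high dimensional noise asymptotically multiplies the off-diagonal elements of $K$ by a constant, which preserves the eigenvectors and biases the eigenvalues.
Aishima~\cite{Aishima2026} removed this bias for fixed $n$ and an unknown noise level when $K$ tends to a singular matrix. He also treated the case where only some samples are noisy, and left the case $n\to\infty$ open.
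Noise levels that vary between samples are treated in~\cite{LCK2021,LC2023,LKL2025}.
All of these consistency results use the concentration of each noisy squared distance around a shift of the clean one, which corresponds to $\nu\to0$.
Stronger noise can be tolerated if the signals have low rank~\cite{ZCW2022}.
Other corrections of kernel spectra use a second view of the data~\cite{BG2012} or address the finite sampling of inputs and features~\cite{CCL2024}.
Classical deconvolution~\cite{Fan1991} allows strong noise, but its theory concerns a fixed dimension.

Our purpose is to find the limits of estimation when $\nu$ does not tend to zero and the signals have no structure.
We assume Gaussian noise and only the bound $\|\vec{s}_i\|^2\le R^2c_d$, where $1\le R\le\infty$.
Suppose that $\Sigma$ is known, that $\nu\ge1$, and that at least half of the samples are noisy.
The main result (Theorem~\ref{thm:main}) states that the sample size needed to estimate all eigenvalues of $K/n$ within a small error $e^{-L}$ satisfies
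\begin{align}\label{eq:intro}
\log n\asymp L+k\log\left(1+\frac{\omega L+(\nu L)^{2/3}}{k}\right),\qquad k=R\sqrt{L}+\frac{L}{\log(e+L/R^2)},
\end{align}
with absolute constants. For $R=\infty$, the limit $k\to\infty$ is understood.

For example, let $\Sigma=\sigma^2I_d$ and $c_d=\gamma d$ as in~\cite{Aishima2026}, where $\gamma$ is fixed, $n,d\to\infty$, and $\sigma$ is known and may grow.
Uniformly consistent estimation is then possible exactly in the following ranges (Proposition~\ref{prop:vec} and Corollary~\ref{cor:threshold}).
\begin{center}
\begin{tabular}{l|l}
Target & Necessary and sufficient condition\\ \hline
$K/n$ in the Frobenius norm, or a separated leading eigenvector & $\sigma^2=o(\sqrt d)$\\
Eigenvalues of $K/n$, for $R=\infty$ & $\sigma^2=o(\min\{\sqrt d\,\log^{3/2}n,\ d\log n\})$\\
Eigenvalues of $K/n$, for fixed $R<\infty$ & $\sigma^2\le\sqrt d\,n^{o(1)}$
\end{tabular}
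\end{center}
The last two rows also apply to the recovery of $K/n$ up to a permutation of the samples.
Beyond the last range, Theorem~\ref{thm:exact} identifies the limit of the minimax risk with an error of best polynomial approximation, provided that $\omega\to0$ and $n^{1/(2r+2)}\ll\nu\ll n^{1/(2r)}$ for an integer $r\ge1$.
Theorem~\ref{thm:unknown} removes the knowledge of $\sigma$, apart from an upper bound, when $d/\log n\to\infty$ and an analogue of rank deficiency holds for growing $n$.

Several ingredients come from earlier work.
Cancelling Gaussian errors by imaginary noise is due to Stefanski~\cite{Stefanski1989}; see also~\cite{NS2002}, and~\cite{Yi2025} for a use with kernels.
Lower bounds by moment matching go back to~\cite{LNS1999,CL2011}, and priors with random signs to Ingster~\cite{IS2003}.
The quantity $k$ is the approximation degree of the exponential function found by Aggarwal and Alman~\cite{AA2022}.
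The closest analogue of \eqref{eq:intro} is the sample size $\exp(\Theta(d^{1/3}L^{2/3}))$ for estimating the probability of a binary string under random bit flips~\cite{PSW2017,DOS2020}.
That problem concerns a linear functional on the discrete cube.
To treat the spectrum for every covariance and radius, we prove a dimension-free bound for the square root of a complexified squared distance (Lemma~\ref{lem:h}) and a perturbation theorem for a nonnormal matrix that need not be close to its expectation (Lemma~\ref{lem:pert}).

Section~\ref{sec:setting} formulates the problem and shows where the eigenvectors are lost.
Section~\ref{sec:upper} constructs the estimator, and Section~\ref{sec:lower} proves the matching lower bounds.
Section~\ref{sec:unknown} deals with an unknown noise level, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting for minimax analysis in high dimension}\label{sec:setting}
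Dividing all vectors by $\sqrt{c_d}$, we take $c_d=1$ from now on.
We use the partial noise model of~\cite{Aishima2026}:
\begin{align}\label{eq:model}
\vec{x}_i=\vec{s}_i\quad(i=1,\ldots,\ell),\qquad \vec{x}_i=\vec{s}_i+\vec{\xi}_i\quad(i=\ell+1,\ldots,n),
\end{align}
where $n\ge2$, the integer $\ell\ge0$ is known, and $m=n-\ell$.

\begin{assumption}\label{as:s}
The signals are deterministic, and $\|\vec{s}_i\|\le R$ for a known $R\in[1,\infty]$.
\end{assumption}

\begin{assumption}\label{as:xi}
The $\vec{\xi}_i$ are independent with distribution $N(0,\Sigma)$, where $\Sigma\ne0$ is known.
\end{assumption}

Assumption~\ref{as:s} holds throughout, and Assumption~\ref{as:xi} holds until Section~\ref{sec:unknown}.
Thus $\omega=\|\Sigma\|\le\nu=\|\Sigma\|_{\rm F}$.
Put $\Sigma_i=0$ for $i\le\ell$ and $\Sigma_i=\Sigma$ for $i>\ell$.
Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $K/n$, which are nonnegative with sum one, and define
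\begin{align*}
\Risk=\inf_{\widehat{\vec{\mu}}}\ \sup_{\|\vec{s}_1\|,\ldots,\|\vec{s}_n\|\le R}\E\|\widehat{\vec{\mu}}-\vec{\mu}\|_\infty ,
\end{align*}
where randomized estimators are allowed.
In asymptotic statements $n\to\infty$, and all other parameters may depend on $n$.
An estimator is strongly consistent if its error tends to zero with probability one for every admissible sequence of signals.

For $T,L\ge1$, define
\begin{gather*}
k(T,L)=\sqrt{TL}+\frac{L}{\log(e+L/T)},\qquad k_*(L)=\omega L+(\nu L)^{2/3},\\
\Psi(L)=k(R^2,L)\log\left(1+\frac{k_*(L)}{k(R^2,L)}\right),\qquad \Phi(L)=L+\Psi(L),
\end{gather*}
with $\Psi=k_*$ if $R=\infty$. We always have $\Psi\le k_*$.
Both $k(T,L)$ and $x\log(1+y/x)$ are increasing in each variable and homogeneous of degree one.
Together with $\log(e+ax)\le2\sqrt a\log(e+x)$, this gives
\begin{align}\label{eq:scale}
\tfrac12\sqrt a\,f(L)\le f(aL)\le af(L)\qquad(a\ge1)\qquad\text{for } f=k(T,\cdot),\ \Psi,\ \Phi .
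\end{align}
Likewise, multiplying $R^2$ and $\Sigma$ by factors in $[1,a]$ multiplies $\Phi$ by at most $a$.
We also note that
\begin{align}\label{eq:kcases}
k(T,L)\le2\sqrt{TL}\quad(T\ge L),\qquad T\le k(T,L)\le\min\left\{2L,\frac{CL}{\log(e+L/T)}\right\}\quad(T<L).
\end{align}
The condition for consistency will be
\begin{align}\label{eq:cond}
R\log\left(1+\frac{\omega+\nu^{2/3}}{R}\right)=o(\log n),
\end{align}
where the left-hand side means $\omega+\nu^{2/3}$ if $R=\infty$.
Since $R\le k(R^2,1)\le2R$, this is equivalent to $\Phi(1)=o(\log n)$.

We use the following standard facts. For $\vec{\eta}\sim N(0,\Gamma)$ and $\tau>0$, \cite[Lemma~1]{LM2000} gives
\begin{align}\label{eq:LM}
\Prob\left(\left|\|\vec{\eta}\|^2-\tr\Gamma\right|>2\|\Gamma\|_{\rm F}\sqrt\tau+2\|\Gamma\|\tau\right)\le2e^{-\tau}.
\end{align}
The total variation distance and the $\chi^2$ divergence satisfy $4\,{\rm TV}^2\le\chi^2$, and $1+\chi^2$ is multiplicative over products.
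Any statistic $V$ and any $a,b\in\R$ satisfy Le Cam's inequality
\begin{align}\label{eq:lecam}
\E_P|V-a|+\E_Q|V-b|\ge|a-b|\,(1-{\rm TV}(P,Q)).
\end{align}

All our lower bounds use one family of signals.
Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $\vec{v}_j$.
For a probability vector $(b_j)$ and independent fair signs $\epsilon_j$, let $\vec{u}=\sum_j\epsilon_j\sqrt{b_j}\,\vec{v}_j$, so that $\|\vec{u}\|=1$.
We call $\vec{u}$ {\em spread} if $b_j=\sigma_j^4/\nu^2$ and {\em concentrated} if $b_1=1$.
Let $P_t$ be the law of $\sqrt t\,\vec{u}+\vec{\xi}$, and let $f_t=dP_t/dP_0$.
For a signed measure $\Delta$, put $f_\Delta=\int f_t\,d\Delta(t)$.

\begin{lemma}\label{lem:prior}
Let $r\ge1$ be an integer. Put $S=\nu\sqrt r$ if $\vec{u}$ is spread and $S=\omega r$ if $\vec{u}$ is concentrated.
Let $T\le S$, and let $\Delta$ be a signed measure on $[0,T]$ with $|\Delta|([0,T])\le1$ that annihilates the polynomials of degree less than $r$. Then
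\begin{align*}
\int f_\Delta^2\,dP_0\le(eT^2/S^2)^r .
\end{align*}
Moreover, if $\vec{u}$ is spread and $t\le\nu$, then ${\rm TV}(P_t,P_0)\le1/2$.
\end{lemma}
\begin{proof}
Integration in the coordinates $\vec{v}_j$ gives $\int f_tf_{t'}\,dP_0=\Lambda(tt')$, where
\begin{align*}
\Lambda(w)=\prod_j\cosh\left(\sqrt w\,b_j/\sigma_j^2\right)=\sum_{a\ge0}\Lambda_aw^a,\qquad\Lambda_a\ge0 .
\end{align*}
We have $\Lambda(w)\le e^{w/(2\nu^2)}$ in the spread case and $\Lambda(w)\le e^{\sqrt w/\omega}$ in the concentrated case. In both cases $\Lambda(S^2)\le e^r$. Hence
\begin{align*}
\int f_\Delta^2\,dP_0=\sum_{a\ge r}\Lambda_a\left(\int t^a\,d\Delta\right)^2\le\sum_{a\ge r}\Lambda_aT^{2a}\le(T^2/S^2)^r\Lambda(S^2)\le(eT^2/S^2)^r .
\end{align*}
The last claim follows from $\chi^2(P_t,P_0)=\Lambda(t^2)-1\le e^{1/2}-1<1$.
\end{proof}

Suppose that $\vec{s}_i=\sqrt{t_i}\,\vec{u}_i$ with $t_i\le T$ and independent spread vectors $\vec{u}_i$, and let $\vec{g}=(e^{-t_i})_{i=1}^n$.
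For $i\ne j$, we have $|[K]_{ij}-g_ig_j|\le2T|\vec{u}_i^\top\vec{u}_j|$ and $\E(\vec{u}_i^\top\vec{u}_j)^2=\sum_ab_a^2\le\omega^2/\nu^2$. Therefore
\begin{align}\label{eq:rankone}
n^{-2}\,\E\|K-\vec{g}\vec{g}^\top\|_{\rm F}^2\le4T^2\omega^2/\nu^2+n^{-1}.
\end{align}
This elementary observation shows that the regime $\nu\to0$ cannot be enlarged for the eigenvectors.
Note that $\omega/\nu=d^{-1/2}$ for isotropic noise.

\begin{proposition}\label{prop:vec}
There is a symmetric estimator $\widehat K$ with $\E\|\widehat K-K\|_{\rm F}^2\le C\nu n^2$ for all signals.
On the other hand, suppose that $m\ge n/2$, $\omega/\nu\to0$, and $\nu\ge\nu_0$ for a constant $\nu_0>0$.
Then no estimator of the leading unit eigenvector of $K$ is consistent, up to sign, uniformly over the signals with $\|\vec{s}_i\|\le1$ and $\mu_1-\mu_2\ge1/10$.
\end{proposition}
\begin{proof}
Fix $i\ne j$. Write $\vec{x}_i-\vec{x}_j=\rho\vec{e}+\vec{\eta}$, where $\rho=\|\vec{s}_i-\vec{s}_j\|$, $\|\vec{e}\|=1$, and $\vec{\eta}\sim N(0,\Gamma)$ with $\Gamma=\Sigma_i+\Sigma_j$. Then
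\begin{align*}
a:=\|\vec{x}_i-\vec{x}_j\|^2-\tr\Gamma=(\rho+\vec{e}^\top\vec{\eta})^2+b,\qquad b=\|\vec{\eta}\|^2-\tr\Gamma-(\vec{e}^\top\vec{\eta})^2 .
\end{align*}
Thus $|\sqrt{a_+}-\rho|\le|\vec{e}^\top\vec{\eta}|+\sqrt{|b|}$, and the mean square of the right-hand side is at most $C\nu$.
Since $\rho\mapsto e^{-\rho^2}$ is 1-Lipschitz, we can take $[\widehat K]_{ij}=e^{-a_+}$ and $[\widehat K]_{ii}=1$.

For the second claim, take $\vec{s}_i=\sqrt{t_i}\,\vec{u}_i$ as above, with $t_i=0$ for $i\le\ell$ and the other $t_i$ independent and uniform on $\{0,\min(1,\nu_0)\}$.
Then $\|\vec{g}\|^2/n\ge e^{-2}$, and $\|\vec{g}\|^2/n$ is deterministic up to $o_P(1)$.
By \eqref{eq:rankone}, the gap condition holds with probability tending to one, and the leading eigenvector is $\pm\vec{g}/\|\vec{g}\|+o_P(1)$.
A consistent estimator would therefore determine all but $o_P(n)$ of the $t_i$.
By Lemma~\ref{lem:prior}, however, any guess of $t_i$ with $i>\ell$ is wrong with probability at least $1/4$.
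\end{proof}

\section{Estimator with strong consistency based on imaginary noise}\label{sec:upper}
Let $\vec{\eta}_i\sim N(0,\Sigma_i)$ be independent vectors generated by the statistician, and put
\begin{align}\label{eq:z}
\vec{z}_i=\vec{x}_i+\iu\vec{\eta}_i\in\C^d,\qquad q(\vec{z})=\vec{z}^\top\vec{z}.
\end{align}
The law of $\vec{z}_i-\vec{s}_i$ is invariant under multiplication by $e^{\iu\phi}$.
Averaging over $\phi$ and using the mean value property, we obtain Stefanski's identity
\begin{align}\label{eq:mean}
\E f(\vec{z}_i)=f(\vec{s}_i)\qquad\text{for every entire function $f$ on $\C^d$ of at most exponential growth.}
\end{align}
The function $e^{-q(\vec{z})}$ grows too fast in the imaginary directions, so we first replace it.

\subsection{Approximation of the exponential function with small complex moments}
Let $\mathcal{E}_r(T)$ be the error of best uniform approximation of $e^{-2t}$ on $[0,T]$ by real polynomials of degree at most $r$.
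The next lemma is a form of the theorem of~\cite{AA2022}.
We include a proof because we need uniformity in both parameters; its first half follows the random walk method of~\cite{SV2014}.

\begin{lemma}\label{lem:deg}
Let $T,L\ge1$ and $r=\lceil k(T,L)\rceil$. Then $\mathcal{E}_{6r}(T)\le e^{-L}$ and $\mathcal{E}_r(T)\ge e^{-CL}$.
\end{lemma}
\begin{proof}
Let $X_T$ be the difference of two independent Poisson variables of mean $T/2$, and write $k=k(T,L)$.
For $t=T(1-\cos\phi)/2$, we have $e^{-2t}=\E\cos(X_T\phi)$.
Truncation gives, for every $a>0$,
\begin{align*}
\mathcal{E}_{6r}(T)\le\Prob(|X_T|\ge6k)\le2\exp(-6ak+T(\cosh a-1)).
\end{align*}
Take $a=\sqrt{L/T}$ if $T\ge L$, and $a=\log(e+L/T)$ otherwise.
Then $ak\ge L$ and $T(\cosh a-1)\le4L$, which proves the first inequality.

For the second, consider the functional that maps a periodic function of $\phi$ to its value at $0$ minus the value at $0$ of its de la Vall\'ee Poussin mean of order $r$.
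This functional has norm at most $4$.
Its value on $\cos(j\phi)$ lies in $[0,1]$, is $0$ for $|j|\le r$, and is $1$ for $|j|\ge2r$.
Hence $4\mathcal{E}_r(T)\ge\Prob(X_T\ge2r)$.
We claim that
\begin{align}\label{eq:tail}
\Prob(X_T\ge c\,k(T,L))\ge e^{-CL}\qquad(T,L\ge1).
\end{align}
Since $2r\le4k$, the lemma follows from \eqref{eq:scale} and \eqref{eq:tail}, with $L$ replaced by a constant multiple.

To prove \eqref{eq:tail}, write $X_T$ as a sum of $N$ independent copies of $X_\tau$, where $\tau=T/N$.
If $T\ge L$, take $N=\lfloor L\rfloor$, so that $\tau\ge1$.
Since $\E X_\tau^2=\tau$ and $\E X_\tau^4\le4\tau^2$, the Paley--Zygmund inequality gives $\Prob(X_\tau\ge\sqrt\tau/2)\ge1/16$.
Thus $\Prob(X_T\ge\sqrt{TN}/2)\ge16^{-N}$.
If $T<L$, take $N=\lceil k\rceil\in[T,3L]$.
Then $\Prob(X_\tau=1)\ge\tau/6$, so $\Prob(X_T\ge k)\ge(T/(18L))^{2k}$.
In both cases \eqref{eq:kcases} yields \eqref{eq:tail}.
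\end{proof}

The next lemma is the source of the function $\Phi$.

\begin{lemma}\label{lem:h}
For every $L\ge1$ there is an entire function $h$, real on $\R$ and depending only on $(R,\Sigma,L)$, with the following properties.
\begin{enumerate}
\item[(i)] $|h(t)-e^{-t}|\le e^{-L}$ for real $t$ with $0\le t\le4R^2$.
\item[(ii)] $h(q(\vec{z}))$ has at most exponential growth on $\C^d$.
\item[(iii)] Let $\vec{y}\in\R^d$ with $\|\vec{y}\|\le2R$, and let $\vec{\zeta}=\vec{\eta}+\iu\vec{\eta}'$, where $\vec{\eta},\vec{\eta}'$ are independent $N(0,\Gamma)$ vectors and $0\preceq\Gamma\preceq2\Sigma$. Then
$\|h(q(\vec{y}+\vec{\zeta}))\|_{L^p}\le\exp(C_p\Phi(L))$ for every $p\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\vec{y}=\|\vec{y}\|\vec{e}$ with $\|\vec{e}\|=1$.
Then $q(\vec{y}+\vec{\zeta})=a^2+b$, where $a=\|\vec{y}\|+\vec{e}^\top\vec{\zeta}$ and $b=q(\vec{\zeta})-(\vec{e}^\top\vec{\zeta})^2$.
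A square root $w$ of $a^2+b$ satisfies $(w-a)(w+a)=b$, so its sign can be chosen with $|w-a|\le\sqrt{|b|}$. Consequently
\begin{align}\label{eq:root}
q(\vec{y}+\vec{\zeta})=w^2,\qquad\big|w-\|\vec{y}\|\big|\le\Theta:=2|\vec{e}^\top\vec{\zeta}|+|q(\vec{\zeta})|^{1/2}.
\end{align}
The real part of $q(\vec{\zeta})$ is $\|\vec{\eta}\|^2-\|\vec{\eta}'\|^2$, and the imaginary part has the same law.
By \eqref{eq:LM} and the Gaussian tail bound, $\Prob(\Theta>C(\sqrt{\omega\tau}+\sqrt\nu\,\tau^{1/4}))\le Ce^{-\tau}$.
In other words, there is a random variable $Y\ge0$ with
\begin{align}\label{eq:Y}
\Theta\le C\left(\sqrt{\omega Y}+\sqrt\nu\,Y^{1/4}\right),\qquad\E e^{Y/2}\le C .
\end{align}
Write $k=k(R^2,L)$ and $k_*=k_*(L)$.

{\em Case 1: $R=\infty$ or $k\ge k_*$.} Here $\Psi\ge k_*\log2$. Define
\begin{align*}
h(t)=\frac{1}{2\sqrt\pi}\int_{-2\sqrt L}^{2\sqrt L}\cos(v\sqrt t)\,e^{-v^2/4}\,dv .
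\end{align*}
The integral over the whole line equals $e^{-t}$, and the omitted Gaussian mass is at most $e^{-L}$. This gives (i).
The bound $|h(w^2)|\le\exp(2\sqrt L\,|{\rm Im}\,w|)$ gives (ii).
By \eqref{eq:root}, \eqref{eq:Y} and Young's inequality,
\begin{align*}
|h(q(\vec{y}+\vec{\zeta}))|^p\le\exp(2p\sqrt L\,\Theta)\le\exp\left(Y/2+C_p(\omega L+(\nu L)^{2/3})\right),
\end{align*}
which gives (iii).

{\em Case 2: $k<k_*$.} Here $\Psi\ge k\log2$.
Lemma~\ref{lem:deg} with $T=2R^2$ provides a polynomial $h$ of degree at most $18k$ satisfying (i), and (ii) is clear.
Recall Bernstein's inequality: a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^N$ on $\C$.
Since $|h(w^2)|\le2$ on $[-2R,2R]$, we obtain
\begin{align*}
|h(q(\vec{y}+\vec{\zeta}))|\le2(3+\Theta/R)^{36k}\le2\left(C(1+D)(1+Y/k)\right)^{18k},\qquad D=\frac{\omega k+\nu\sqrt k}{R^2}.
\end{align*}
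Because $(1+Y/k)^{18pk}\le C_p^{\,k}e^{Y/2}$, the logarithm of the $L^p$ norm is at most $C_pk+18k\log(1+D)$. Now
\begin{align*}
D=\frac{k^2}{R^2L}\left(\frac{\omega L}{k}+\frac{\nu L}{k^{3/2}}\right)\le2\,\frac{k^2}{R^2L}\left(\frac{k_*}{k}\right)^{3/2},
\end{align*}
and both ratios on the right-hand side are at least $1$.
By \eqref{eq:kcases}, $k\log(k^2/(R^2L))$ is at most $k\log4$ if $R^2\ge L$, and at most $k\log(4L/R^2)\le CL$ otherwise.
Hence $k\log(1+D)\le C\Phi(L)$, which gives (iii).
\end{proof}

\subsection{Perturbation analysis of the complex kernel matrix}
With this function $h$, define the $n\times n$ matrices
\begin{align}\label{eq:FAM}
[F]_{ij}=\frac{h(q(\vec{z}_i-\vec{z}_j))}{n},\qquad[A]_{ij}=\frac{h(q(\vec{z}_i-\vec{s}_j))}{n},\qquad[M]_{ij}=\frac{h(q(\vec{s}_i-\vec{s}_j))}{n}.
\end{align}
Only $F$ is observable.
Although $\E F=M$, the difference $F-M$ is in general not small.
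We use instead the quantity
\begin{align}\label{eq:Z}
Z=\|HJH\|\,(1+\|A\|),\qquad H=\begin{bmatrix}F&A\\A^\top&M\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix}.
\end{align}

\begin{lemma}\label{lem:Z}
We have $\|Z\|_{L^{8/3}}\le e^{C\Phi(L)}n^{-1/2}$.
The same bound holds, with the same $h$, if the covariance of $\vec{\xi}_i$ and $\vec{\eta}_i$ for $i>\ell$ is replaced by any $\Sigma'$ with $0\preceq\Sigma'\preceq\Sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:h}, every element of $nH$ has $L^8$ norm at most $B=e^{C\Phi(L)}$.
Index the rows and columns of $H$ by $\vec{z}_1,\ldots,\vec{z}_n,\vec{s}_1,\ldots,\vec{s}_n$.
For $\vec{a}\in\{\vec{z}_i,\vec{s}_i\}$ and $\vec{b}\in\{\vec{z}_{i'},\vec{s}_{i'}\}$, the corresponding element of $HJH$ is
\begin{align}\label{eq:entry}
\frac1{n^2}\sum_{j=1}^n\Big(h(q(\vec{a}-\vec{z}_j))\,h(q(\vec{z}_j-\vec{b}))-h(q(\vec{a}-\vec{s}_j))\,h(q(\vec{s}_j-\vec{b}))\Big).
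\end{align}
Each summand has $L^4$ norm at most $2B^2$.
Conditionally on $\vec{z}_i$ and $\vec{z}_{i'}$, the summands with $j\notin\{i,i'\}$ are independent, and they are centered by \eqref{eq:mean}.
Expanding the fourth moment shows that \eqref{eq:entry} has $L^4$ norm at most $CB^2n^{-3/2}$.
By Minkowski's inequality, $\|HJH\|_{\rm F}$ has $L^4$ norm at most $CB^2n^{-1/2}$, and $\|A\|_{\rm F}$ has $L^8$ norm at most $B$.
H\"older's inequality completes the proof.
\end{proof}

The following lemma is deterministic.

\begin{lemma}\label{lem:pert}
Let $F,A$ be complex $n\times n$ matrices, let $M$ be real symmetric, and suppose that $Z<1$ in \eqref{eq:Z}.
Then, for every $i$, the $i$th largest real part of the eigenvalues of $F$ differs from the $i$th largest eigenvalue of $M$ by at most $(4+2\|M\|_{\rm F}^2)Z^{1/9}$.
\end{lemma}
\begin{proof}
For $0\le a\le1$, let $X_a=H\diag(aI_n,(1-a)I_n)$, and let $N=HJ$. Then $X_a=X_0+aN$, and
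\begin{align*}
X_0=\begin{bmatrix}0&A\\0&M\end{bmatrix},\qquad X_1=\begin{bmatrix}F&0\\A^\top&0\end{bmatrix},\qquad\|NX_a\|\le\|HJH\| .
\end{align*}
For every $w\in\C$, we have
\begin{align}\label{eq:identity}
(wI_{2n}+aN)(wI_{2n}-X_a)=w(wI_{2n}-X_0)-aNX_a .
\end{align}
Fix $\rho$ with $Z^{1/3}<\rho\le1$.
Let $\mathcal{D}$ be the union of the open discs of radius $\rho$ centered at $0$ and at the eigenvalues of $M$.
For $w\notin\mathcal{D}$, block inversion shows that the inverse of $w(wI_{2n}-X_0)$ has norm at most $(1+\|A\|)\rho^{-3}$.
The right-hand side of \eqref{eq:identity} is therefore nonsingular, and $w$ is not an eigenvalue of $X_a$.
By continuity in $a$, each component of $\mathcal{D}$ contains equally many eigenvalues of $X_0$ and $X_1$.
Removing $n$ zeros from both spectra, we see that it contains equally many eigenvalues of $M$ and $F$.

The components project onto disjoint intervals of the real axis.
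Hence the two numbers in the statement lie in the same interval.
At most $\|M\|_{\rm F}^2\rho^{-2/3}$ eigenvalues of $M$ exceed $\rho^{1/3}$ in modulus, so the total length of the intervals is at most $2(\rho^{1/3}+\rho)+2\|M\|_{\rm F}^2\rho^{1/3}$.
Letting $\rho$ decrease to $Z^{1/3}$ proves the lemma.
\end{proof}

\subsection{Proposed estimators of the eigenvalues and of the kernel matrix}
The lemmas lead to the following procedure with a parameter $L\ge1$.

\vspace{10pt}
\noindent
[Proposed estimator]
\begin{itemize}
\item Add imaginary noise to the noisy samples as in \eqref{eq:z}
\item Form $F$ in \eqref{eq:FAM} with the function $h$ of Lemma~\ref{lem:h}
\item Return as $\widehat{\vec{\mu}}$ the real parts of the eigenvalues of $F$, in descending order and clipped to $[0,1]$
\end{itemize}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:s} and \ref{as:xi}, the proposed estimator satisfies
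\begin{align}\label{eq:upper}
\E\|\widehat{\vec{\mu}}-\vec{\mu}\|_\infty\le e^{-L}+e^{C\Phi(L)}n^{-1/18}.
\end{align}
If \eqref{eq:cond} holds, one can choose $L\to\infty$ with $\Phi(L)=o(\log n)$, and then $\|\widehat{\vec{\mu}}-\vec{\mu}\|_\infty\to0$ with probability one.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:h}(i) gives $\|M-K/n\|_{\rm F}\le e^{-L}$ and $\|M\|_{\rm F}\le2$.
By Weyl's inequality and Lemma~\ref{lem:pert},
\begin{align*}
\|\widehat{\vec{\mu}}-\vec{\mu}\|_\infty\le e^{-L}+12Z^{1/9},
\end{align*}
which is trivially true also when $Z\ge1$. Lemma~\ref{lem:Z} now gives \eqref{eq:upper}.
Under \eqref{eq:cond}, the stated choice of $L$ is possible because $\Phi(L)\le L\Phi(1)$.
Then $\E Z^{8/3}\le n^{-4/3+o(1)}$ is summable, so $Z\to0$ with probability one.
\end{proof}

Proposition~\ref{prop:vec} shows that strong noise prevents the estimation of $K$.
Under \eqref{eq:cond}, only the labels of the samples are lost.

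\begin{theorem}\label{thm:matrix}
Under Assumptions~\ref{as:s} and \ref{as:xi} and condition \eqref{eq:cond}, there is a symmetric estimator $\widehat K$ such that
\begin{align}\label{eq:perm}
\sup_{\|\vec{s}_1\|,\ldots,\|\vec{s}_n\|\le R}\E\min_\Pi\ n^{-1}\|\Pi\widehat K\Pi^\top-K\|_{\rm F}\to0,
\end{align}
where $\Pi$ ranges over the permutation matrices.
\end{theorem}
\begin{proof}
For a simple graph $\mathcal{G}$ on $\{1,\ldots,v\}$ and a symmetric $n\times n$ matrix $B$, let
\begin{align*}
t(\mathcal{G},B)=n^{-v}\sum_{i_1,\ldots,i_v}\ \prod_{\{a,b\}\in\mathcal{G}}[B]_{i_ai_b},\qquad
\|B\|_\square=n^{-2}\max_{S,S'}\Big|\sum_{i\in S,\,j\in S'}[B]_{ij}\Big| .
\end{align*}
We use the following result~\cite[Theorems 2.3 and 2.7(b)]{BCLSV2008}.
If $B,B'$ have elements in $[-1,1]$ and $|t(\mathcal{G},B)-t(\mathcal{G},B')|\le3^{-v^2}$ for all $\mathcal{G}$ on $v$ vertices, then
$\min_\Pi\|\Pi B\Pi^\top-B'\|_\square\le32(22/\sqrt{\log_2v})^{1/67}$.

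Choose $L$ as in Theorem~\ref{thm:upper} and fix $\mathcal{G}$. All estimates below are uniform in the signals.
Applying \eqref{eq:mean} to each $\vec{z}_i$ gives $\E\,t(\mathcal{G},nF)=t(\mathcal{G},nM)=t(\mathcal{G},K)+o(1)$.
Terms of $t(\mathcal{G},nF)$ with disjoint index sets are independent, and each product has second moment at most $n^{o(1)}$ by Lemma~\ref{lem:h}(iii) and H\"older's inequality.
Hence the variance is at most $v^2n^{-1+o(1)}$.

Enumerate the simple graphs as $\mathcal{G}_1,\mathcal{G}_2,\ldots$, and let $\widehat K$ minimize
\begin{align*}
\sum_{a\ge1}2^{-a}\min\{1,|t(\mathcal{G}_a,B)-t(\mathcal{G}_a,nF)|\}
\end{align*}
over the positive semidefinite $B$ with elements in $[0,1]$.
The value at $B=K$ is $o_P(1)$, so $t(\mathcal{G},\widehat K)-t(\mathcal{G},K)=o_P(1)$ for every $\mathcal{G}$.
Thus $B=\Pi\widehat K\Pi^\top-K$ satisfies $\|B\|_\square=o_P(1)$ for some $\Pi$.

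The elements of this $B$ lie in $[-1,1]$. Fixing two adjacent indices in $\tr B^4$ and summing over the other two gives $\|B\|^4\le\tr B^4\le4n^4\|B\|_\square$.
Finally, the nuclear norm of $B$ is at most $2n$, so $\|B\|_{\rm F}^2\le2n\|B\|=o_P(n^2)$.
The loss is bounded, and \eqref{eq:perm} follows.
\end{proof}

\section{Minimax optimality and the threshold for consistency}\label{sec:lower}
By the Hahn--Banach and Riesz theorems, for each $r$ and $T$ there is a signed measure $\Delta=\Delta_+-\Delta_-$ on $[0,T]$ such that
\begin{align}\label{eq:dual}
\Delta_\pm([0,T])=\tfrac12,\qquad\int t^a\,d\Delta=0\quad(a=0,\ldots,r),\qquad\int e^{-2t}\,d\Delta=\mathcal{E}_r(T).
\end{align}
A probability measure $\pi$ on $[0,T]$ with $T\le R^2$ defines a prior on the signals: $\vec{s}_i=\vec{0}$ for $i\le\ell$, and $\vec{s}_i=\sqrt{t_i}\,\vec{u}_i$ for $i>\ell$, where all $t_i\sim\pi$ and $\vec{u}_i$ are independent.
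Under this prior, the noisy samples are independent with density $f_\pi$ with respect to $P_0$.

\subsection{Optimal sample size for every covariance and radius}
We now prove the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $L_0\ge1$ such that, under Assumptions~\ref{as:s} and \ref{as:xi}, the following hold for all $L\ge L_0$.
\begin{enumerate}
\item[(i)] If $\log n\ge C\Phi(L)$, then $\Risk\le e^{-L}$.
\item[(ii)] If $\nu\ge1$, $m\ge n/2$ and $\log n\le c\,\Phi(L)$, then $\Risk\ge e^{-L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:upper} with parameter $2L$ and from \eqref{eq:scale}.
For (ii), by \eqref{eq:scale} it suffices to prove that, for every $L\ge1$,
\begin{align}\label{eq:goal}
\log n\le\Phi(L)/20\quad\Longrightarrow\quad\Risk\ge e^{-CL}.
\end{align}

{\em Step 1: reduction to a quadratic functional.}
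Let
\begin{align*}
U=\sum_i\mu_i^2=n^{-2}\sum_{i,j}e^{-2\|\vec{s}_i-\vec{s}_j\|^2}.
\end{align*}
Replacing $\widehat{\vec{\mu}}$ by a nearest probability vector at most doubles its error, and the sum of squares is 2-Lipschitz on probability vectors in the maximum norm.
Hence the minimax mean absolute error for $U$ is at most $4\Risk$.

Compare the case where all signals vanish with the case where only $\vec{s}_n$ is changed to a spread vector $\vec{u}$.
The total variation distance is at most $1/2$ by Lemma~\ref{lem:prior}, and $U$ changes by $2(n-1)(1-e^{-2})/n^2$.
By \eqref{eq:lecam},
\begin{align}\label{eq:onepoint}
\Risk\ge c/n .
\end{align}
This proves \eqref{eq:goal} if $\Psi\le40L$.
From now on $\Psi>40L$, so that $k_*>40L$ and $\log n\le\Psi/10$.

{\em Step 2: choice of the scale.}
There is a finite $T\in[1,R^2]$ such that $k=k(T,L)$ satisfies
\begin{align*}
x:=k_*/k\ge20,\qquad k\log(1+x)\ge\Psi/10 .
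\end{align*}
Indeed, take $T=R^2$ if $R<\infty$ and $k(R^2,L)\le k_*/20$.
Otherwise, since $k(1,L)\le2L<k_*/20$, we can choose $T$ with $k=k_*/20$. Then $k\log21\ge k_*/10\ge\Psi/10$.

Let $r=\lceil k\rceil$, and choose $\vec{u}$ spread or concentrated so that $S=\max\{\nu\sqrt r,\omega r\}$ in Lemma~\ref{lem:prior}.
One of $(\nu L)^{2/3}/k$ and $\omega L/k$ is at least $x/2\ge1$. Since $T\le k^2/L$, it follows that
\begin{align*}
\frac ST\ge\max\left\{\frac{\nu L}{k^{3/2}},\frac{\omega L}{k}\right\}\ge\frac x2,\qquad\frac{eT^2}{S^2}\le\frac{4e}{x^2}\le\frac1{1+x}.
\end{align*}
For $\Delta$ in \eqref{eq:dual}, Lemma~\ref{lem:prior} therefore gives $\int f_\Delta^2\,dP_0\le e^{-\Psi/10}\le1/n$.

{\em Step 3: three priors.}
Let $\pi_\pm=\frac12\delta_0+\Delta_\pm$ and $\bar\pi=(\pi_++\pi_-)/2$, where $\delta_0$ is the point mass at $0$.
Since $f_{\bar\pi}\ge1/2$ and $f_{\pi_\pm}-f_{\bar\pi}=\pm f_\Delta/2$, the $\chi^2$ divergence of one sample under $\pi_\pm$ from one sample under $\bar\pi$ is at most $1/(2n)$.
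For the whole data set, the total variation distance is thus at most $1/2$.

Let $\varphi$ be a feature map of the kernel $e^{-2\|\vec{s}-\vec{s}'\|^2}$. Then $\|\varphi(\vec{s})\|=1$ and $U=\|n^{-1}\sum_i\varphi(\vec{s}_i)\|^2$.
Let $a_\pi$ be the mean of $n^{-1}\sum_i\varphi(\vec{s}_i)$ under the prior $\pi$.
By independence, $\E|U-\|a_\pi\|^2|\le2/\sqrt n$.
Moreover, $a_{\bar\pi}$ is the midpoint of $a_{\pi_+}$ and $a_{\pi_-}$, and $\langle a_{\pi_+}-a_{\pi_-},\varphi(\vec{0})\rangle=(m/n)\mathcal{E}_r(T)$. Hence
\begin{align*}
\|a_{\pi_+}\|^2+\|a_{\pi_-}\|^2-2\|a_{\bar\pi}\|^2=\tfrac12\|a_{\pi_+}-a_{\pi_-}\|^2\ge\mathcal{E}_r(T)^2/8 .
\end{align*}
One of $\|a_{\pi_\pm}\|^2$ thus exceeds $\|a_{\bar\pi}\|^2$ by at least $\mathcal{E}_r(T)^2/16$.
By \eqref{eq:lecam},
\begin{align*}
2\left(4\Risk+2/\sqrt n\right)\ge\mathcal{E}_r(T)^2/32 .
\end{align*}
By \eqref{eq:onepoint} and $\Risk\le1$, the left-hand side is at most $C\sqrt{\Risk}$.
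Lemma~\ref{lem:deg} now gives $\Risk\ge c\,\mathcal{E}_r(T)^4\ge e^{-CL}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Under Assumptions~\ref{as:s} and \ref{as:xi} with $m\ge n/2$, the following are equivalent:
(a) condition \eqref{eq:cond}; (b) the existence of a symmetric estimator satisfying \eqref{eq:perm}; (c) $\Risk\to0$.
For $R=\infty$, they hold if and only if $\omega=o(\log n)$ and $\nu=o(\log^{3/2}n)$.
For fixed $R<\infty$, they hold if and only if $\log(1+\nu)=o(\log n)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:matrix} shows that (a) implies (b), and Weyl's inequality shows that (b) implies (c).
If (a) fails, then $\Psi(1)\ge\alpha\log n$ along a subsequence for some $\alpha>0$, and in particular $\nu\to\infty$ along it.
By \eqref{eq:scale}, the hypothesis of Theorem~\ref{thm:main}(ii) holds there for a large constant $L$, so (c) fails.
The two special cases follow from \eqref{eq:cond} and $\omega\le\nu$.
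\end{proof}

\begin{remark}
Let $R=\infty$ and $\Sigma=\sigma^2I_d$, where $\sigma$ and the kernel are fixed and $d\to\infty$.
Then $\Phi(L)=(1+\sigma^2)L+(\sigma^4d)^{1/3}L^{2/3}$.
Thus $\exp(\Theta(d^{1/3}))$ samples are necessary and sufficient for a fixed small accuracy, although the noise energy $\sigma^2d$ is far larger than the scale of the kernel.
\end{remark}

\subsection{Exact limit of the risk for bounded signals}
For fixed $R$ and polynomially growing $\nu$, consistency is impossible.
The next theorem gives the exact error that remains.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:s} and \ref{as:xi}, fix $R<\infty$ and an integer $r\ge1$. Suppose that
\begin{align*}
m/n\to\beta\in(0,1],\qquad\omega\to0,\qquad\nu^{2r}/n\to0,\qquad\nu^{2r+2}/n\to\infty .
\end{align*}
Then $\Risk\to\beta\,\mathcal{E}_r(R^2)$.
\end{theorem}
\begin{proof}
{\em Lower bound.}
Take $\Delta$ in \eqref{eq:dual} with $T=R^2$, and let $\vec{u}$ be spread.
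For fixed $\alpha\in(0,1)$, put $\pi_\pm=\alpha\delta_0+2(1-\alpha)\Delta_\pm$.
By Lemma~\ref{lem:prior} with $r+1$ in place of $r$, the $\chi^2$ divergence for one sample is at most $4\alpha^{-1}\int f_\Delta^2\,dP_0=O(\nu^{-2r-2})=o(1/n)$.
Hence the total variation distance for the whole data set tends to zero.
By \eqref{eq:rankone} and the law of large numbers, $\mu_1$ converges in mean to $1-\beta+\beta\int e^{-2t}\,d\pi_\pm$.
These two limits differ by $2\beta(1-\alpha)\mathcal{E}_r(R^2)$.
Apply \eqref{eq:lecam} and let $\alpha\to0$.

{\em Upper bound.}
All estimates below are uniform in the signals.
With $\vec{\eta}_i$ as in \eqref{eq:z}, the vectors $\vec{x}_i^\pm=\vec{x}_i\pm\vec{\eta}_i$ are independent observations of $\vec{s}_i$ with noise covariance $2\Sigma_i$.
Define
\begin{align*}
G=[\vec{s}_i^\top\vec{s}_j]_{i,j},\qquad\widetilde G=[(\vec{x}_i^+)^\top\vec{x}_j^+]_{i,j}-\diag(2\tr\Sigma_i),\qquad\varepsilon=\|\widetilde G-G\|/n .
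\end{align*}
The part of $\widetilde G-G$ that is linear in the noise has Frobenius norm $O_P(n\sqrt\omega)$.
For the remaining part, the quadratic form at a unit vector $\vec{a}$ is the centered squared norm of $\sum_ia_i(\vec{x}_i^+-\vec{s}_i)$, a Gaussian vector with covariance at most $2\Sigma$.
Applying \eqref{eq:LM} with $\tau=4n$ on a $1/4$-net of at most $9^n$ points gives $\varepsilon=O_P(\sqrt\omega+\nu/\sqrt n)$.
Choose integers $N\to\infty$ with $N(\sqrt\omega+\nu/\sqrt n)\to0$.

Form $\widehat G$ from $\widetilde G$ by keeping the positive parts of its $N$ largest eigenvalues and replacing the others by zero.
Since $G\succeq0$ and $\tr G\le nR^2$, we have
\begin{align*}
\widehat G\preceq G+2\varepsilon nI_n,\qquad\|\widehat G-G\|\le nR^2/N+2\varepsilon n=o_P(n).
\end{align*}
The matrix $\widehat G-G$ has at most $N$ positive eigenvalues, so their sum is at most $2N\varepsilon n=o_P(n)$.
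In particular, its nuclear norm is $O_P(n)$.
With $t_i=[G]_{ii}-[\widehat G]_{ii}$, it follows that
\begin{align}\label{eq:Ghat}
\|\widehat G-G\|_{\rm F}=o_P(n),\qquad\sum_i\max\{-t_i,0\}=o_P(n).
\end{align}
Only $o_P(n)$ indices have $[\widehat G]_{ii}>R^2+1$. Replace these rows and columns of $\widehat G$ by zero, and redefine $t_i$ accordingly.
Then $\widehat G\succeq0$ and \eqref{eq:Ghat} still hold, the elements of $\widehat G$ are bounded, and $-R^2-1\le t_i\le R^2$.

The matrix $K^0$ with elements $\exp(2[\widehat G]_{ij}-[\widehat G]_{ii}-[\widehat G]_{jj})$ is a Gaussian kernel matrix.
It is therefore the Gram matrix of unit vectors $\vec{y}_1,\ldots,\vec{y}_n\in\R^n$, which can be computed from the $\vec{x}_i^+$. Moreover,
\begin{align*}
[K]_{ij}=e^{-t_i}[K^0]_{ij}\,e^{-t_j}\exp(2[G-\widehat G]_{ij}).
\end{align*}
By \eqref{eq:Ghat}, the $\mu_i$ agree up to $o_P(1)$ with the eigenvalues of $B=n^{-1}\sum_ie^{-2t_i}\vec{y}_i\vec{y}_i^\top$.

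Let $\psi$ be the polynomial attaining $\mathcal{E}_r(R^2)$, and draw new independent vectors $\vec{\eta}_i'\sim N(0,2\Sigma)$. Put
\begin{align*}
w_i=e^{-2t_i}\quad(i\le\ell),\qquad w_i={\rm Re}\,\psi\left(q(\vec{x}_i^-+\iu\vec{\eta}_i')-[\widehat G]_{ii}\right)\quad(i>\ell),\qquad\widehat B=n^{-1}\sum_iw_i\vec{y}_i\vec{y}_i^\top .
\end{align*}
All these quantities are observable.
Conditionally on the $\vec{x}_i^+$, the $w_i$ with $i>\ell$ are independent.
Their means are $\psi(t_i)$ by \eqref{eq:mean}, and their second moments are $O(\nu^{2r})$ by \eqref{eq:root} and \eqref{eq:Y}. Therefore
\begin{align*}
\|\widehat B-B\|\le n^{-1}\sum_{i>\ell}|\psi(t_i)-e^{-2t_i}|+O_P(\nu^r/\sqrt n)\le\beta\,\mathcal{E}_r(R^2)+o_P(1).
\end{align*}
The last step uses \eqref{eq:Ghat} and the Lipschitz continuity of $\psi(t)-e^{-2t}$ on $[-R^2-1,R^2]$.
The eigenvalues of $\widehat B$, clipped to $[0,1]$, have bounded loss and thus attain the stated limit.
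\end{proof}

\section{Consistent estimator for an unknown noise level in nearly rank deficient cases}\label{sec:unknown}
In this section, the noise vectors are independent with distribution $N(0,(\theta/d)I_d)$, where the noise energy $\theta\in[0,\bar\theta]$ is unknown.
The symbols $\Sigma,\omega,\nu,\Phi$ now refer to the known upper bound $\Sigma=(\bar\theta/d)I_d$.

In~\cite{Aishima2026}, the noise level is identified through the singularity of the limiting kernel matrix, which arises when two signals coincide.
We use the following counterpart for growing $n$.

\begin{assumption}\label{as:close}
For every $\alpha>0$, the proportion of pairs $\ell<i<j\le n$ with $\|\vec{s}_i-\vec{s}_j\|^2\le\alpha$ has a positive lower limit.
\end{assumption}

By the pigeonhole principle, this holds if a fixed positive proportion of the signals with $i>\ell$ lies in a set whose covering numbers are bounded uniformly in $n$.
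The remaining signals are arbitrary.

Assume \eqref{eq:cond}. Enlarging $\bar\theta$ if necessary, we may suppose that $\nu\ge1$.
Choose $L\to\infty$ with $L^3\Phi(1)=o(\log n)$.
Let $h$ and $\tilde h$ be the functions of Lemma~\ref{lem:h} for the parameters $(5R,\Sigma,L)$ and $(5R\sqrt L,L\Sigma,L^2)$, respectively.
For both, the corresponding value of $\Phi$ is at most $25L^3\Phi(1)=o(\log n)$.

For an integer trial value $a\ge0$, form the $\vec{z}_i$ in \eqref{eq:z} with imaginary noise of covariance $(a/d)I_d$ for $i>\ell$.
Let $F_a$ be the resulting matrix $F$ in \eqref{eq:FAM}, and let
\begin{align*}
Q_a=\binom m2^{-1}\sum_{\ell<i<j}{\rm Re}\,\tilde h(Lq(\vec{z}_i-\vec{z}_j)).
\end{align*}
The statistic $Q_a$ detects near coincidences, and it takes the place of the smallest eigenvalue in~\cite{Aishima2026}.
The search starts at
\begin{align*}
a_0=\left\lfloor\max\left\{0,\ \ \frac12\min_{\ell<i<j}\|\vec{x}_i-\vec{x}_j\|^2-\nu\log^2n,\ \ \frac1m\sum_{i>\ell}\|\vec{x}_i\|^2-2R^2\right\}\right\rfloor,
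\end{align*}
where the last term is omitted if $R=\infty$.

\vspace{10pt}
\noindent
[Proposed estimator]
\begin{itemize}
\item Find the first integer $a\in[a_0,\bar\theta]$ with $Q_a\ge e^{-6L}$, and return $\vec{0}$ if there is none
\item Put $\widehat\delta=-(2L)^{-1}\log Q_a$ and $W=\diag(I_\ell,e^{\widehat\delta}I_m)$
\item Return as $\widehat{\vec{\mu}}$ the real parts of the eigenvalues of $WF_aW$, in descending order
\end{itemize}
The scaling by $W$ acts on the off-diagonal elements in the same way as the block scaling in~\cite{Aishima2026}.

\begin{theorem}\label{thm:unknown}
In the isotropic model of this section, suppose that Assumptions~\ref{as:s} and \ref{as:close} hold, that $m\ge n/2$ and $d/\log n\to\infty$, and that the upper bound $\Sigma$ satisfies \eqref{eq:cond}.
Then, for every sequence $\theta\in[0,\bar\theta]$, we have $\|\widehat{\vec{\mu}}-\vec{\mu}\|_\infty\to0$ with probability one.
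\end{theorem}
\begin{proof}
We call events {\em likely} if their failure probabilities are summable in $n$.
By the Borel--Cantelli lemma, it suffices to argue on likely events.
Condition \eqref{eq:cond} and $R\ge1$ imply $\nu=n^{o(1)}$.

{\em Step 1: the starting point.}
For $\ell<i<j$, write $\vec{x}_i-\vec{x}_j=\rho\vec{e}+\vec{\eta}$ as in Proposition~\ref{prop:vec}, and use $|2\rho\,\vec{e}^\top\vec{\eta}|\le\rho^2+(\vec{e}^\top\vec{\eta})^2$.
By \eqref{eq:LM}, it is likely that all these pairs satisfy
\begin{align*}
-C\nu\log n\le\|\vec{x}_i-\vec{x}_j\|^2-2\theta\le2\|\vec{s}_i-\vec{s}_j\|^2+C\nu\log n .
\end{align*}
By Assumption~\ref{as:close}, some pair has $\|\vec{s}_i-\vec{s}_j\|\le1$ for large $n$.
If $R<\infty$, it is also likely that $m^{-1}\sum_{i>\ell}(\|\vec{x}_i\|^2-\|\vec{s}_i\|^2)$ differs from $\theta$ by $O(R\nu m^{-1/2}\log n)$, which is at most $R^2$ for large $n$.
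Hence it is likely that
\begin{align*}
\theta-D\le a_0\le\theta,\qquad D=\min\{4R^2,\,2\nu\log^2n\}=n^{o(1)}.
\end{align*}

{\em Step 2: a fixed trial value.}
Fix a nonnegative integer $a\in[\theta-D,\theta]$, and let $\delta=\theta-a$.
On an extended probability space, split each $\vec{\xi}_i$ into independent Gaussian vectors with covariances $(\delta/d)I_d$ and $(a/d)I_d$.
Add the first of them to $\vec{s}_i$, and call the result $\vec{s}_i'$. For $i\le\ell$, let $\vec{s}_i'=\vec{s}_i$.
Put $\delta_i=0$ for $i\le\ell$ and $\delta_i=\delta$ for $i>\ell$.
By \eqref{eq:LM} and the Gaussian tail bound, with probability $1-O(n^{-2})$ we have, for all $i\ne j$,
\begin{align}\label{eq:shift}
\|\vec{s}_i'\|\le R+2\sqrt\delta\le5R,\qquad\|\vec{s}_i'-\vec{s}_j'\|^2=(1+\varepsilon_{ij})\left(\|\vec{s}_i-\vec{s}_j\|^2+\delta_i+\delta_j\right),
\end{align}
where $|\varepsilon_{ij}|\le\varepsilon:=C\sqrt{(\log n)/d}\to0$.

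Condition on such $\vec{s}_i'$.
The data then follow \eqref{eq:model} with signals $\vec{s}_i'$ and noise covariance $(a/d)I_d\preceq\Sigma$.
Define $A$, $M$, $H$ and $Z$ with these signals.
By Lemma~\ref{lem:Z} and Markov's inequality, $Z\le n^{-1/16}$ except with probability $n^{-7/6+o(1)}$.

By Hoeffding's representation, the centered version of $Q_a$ is a convex combination of averages of $\lfloor m/2\rfloor$ independent centered terms.
By Lemma~\ref{lem:h}(iii), its $L^4$ norm is at most $n^{-1/2+o(1)}$, so it exceeds $n^{-1/8}$ in modulus with probability at most $n^{-3/2+o(1)}$.
Outside this event, \eqref{eq:mean}, Lemma~\ref{lem:h}(i) and $L^2=o(\log n)$ give
\begin{align}\label{eq:Q}
|Q_a-Q_a'|\le2e^{-L^2},\qquad Q_a'=\binom m2^{-1}\sum_{\ell<i<j}e^{-L\|\vec{s}_i'-\vec{s}_j'\|^2}.
\end{align}
There are at most $D+1=n^{o(1)}$ values of $a$.
It is therefore likely that \eqref{eq:shift}, \eqref{eq:Q} and $Z\le n^{-1/16}$ hold for all of them.

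{\em Step 3: the stopping rule.}
By \eqref{eq:shift} and Assumption~\ref{as:close}, for every $\alpha>0$ there is $c_\alpha>0$ such that, for large $n$,
\begin{align*}
c_\alpha e^{-L(1+\varepsilon)(2\delta+\alpha)}\le Q_a'\le e^{-2L(1-\varepsilon)\delta}.
\end{align*}
Together with \eqref{eq:Q}, this shows that $Q_a<e^{-6L}$ when $\delta>4$, and that $-(2L)^{-1}\log Q_a=\delta+o(1)$ uniformly for $\delta\le4$.
The search thus stops no later than $\lfloor\theta\rfloor$. At the stopping value, $0\le\delta\le4$ and $\widehat\delta=\delta+o(1)$.

{\em Step 4: the eigenvalues.}
Apply Lemma~\ref{lem:pert} to $WF_aW$, $WAW$ and $WMW$.
The terms with $j\le\ell$ in \eqref{eq:entry} vanish.
Hence this scaling replaces $HJH$ by $e^{2\widehat\delta}\diag(W,W)\,HJH\diag(W,W)$, and the new value of $Z$ is $O(n^{-1/16})$.
By \eqref{eq:shift} and Lemma~\ref{lem:h}(i), the off-diagonal elements of $nWMW$ are $[K]_{ij}+o(1)$ uniformly, and its diagonal elements are bounded.
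Thus $\|WMW-K/n\|_{\rm F}\to0$, and Weyl's inequality completes the proof.
\end{proof}

\begin{remark}
Assumption~\ref{as:close} cannot simply be omitted.
Let $\ell=0$ and $R\ge2$. Zero signals with $\theta=1$ produce the same distribution of the data as independent $N(0,I_d/d)$ signals with $\theta=0$.
Yet $\mu_1=1$ in the first case, while $\mu_1\to e^{-2}$ in the second.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For Gaussian noise of known covariance on at least half of the samples, condition \eqref{eq:cond} decides whether the normalized eigenvalues of the clean Gaussian kernel matrix can be estimated uniformly over the signals.
It also decides whether the matrix can be estimated up to a permutation.
For $\nu\ge1$, the function $\Phi$ gives the logarithm of the optimal sample size up to absolute constants.
In high dimension, the range of consistency is strictly larger than that of the eigenvectors, and under the conditions of Theorem~\ref{thm:unknown} it is attained without knowing the noise level.

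The constants in Theorem~\ref{thm:main} have not been optimized, and the estimator of Theorem~\ref{thm:matrix} is not claimed to be efficiently computable.
Our upper bounds depend on the Gaussian identity \eqref{eq:mean}, and the corresponding limits for other noise distributions remain open.

\end{document}
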